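# Counting the links

Claude

*Autonomous unpublished manuscript*

> From Nature's chain whatever link you strike, / Tenth or ten thousandth, breaks the chain alike.
> A. Pope, *An Essay on Man.*

Bickel and Ritov (2003) call the sequence of population boosting iterates the golden chain. They build its sample version from $n$ observations and stop it with a test-bed, a further sample of size $k$ that chooses among the first $M$ links. Their bound on the regret against an oracle is a function of $\sqrt{\log M/k}$. It rests on their Assumption S, under which classifiers of nearly optimal performance resemble each other. Like the usual hold-out bounds (Devroye, Györfi and Lugosi, 1996), it makes no use of how the $M$ candidates were produced.

The links of a greedy chain are not an arbitrary list, however. This suggests three questions.

(i) Must two links with nearly the same training loss resemble each other?

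(ii) How many links does the test-bed really have to choose from?

(iii) Could another stopping rule do better?

The answer to (i) is yes, for any bounded symmetric base class and any distribution. In $L_2$ boosting, the squared distance between two links, in the norm used for training, is at most four times the difference of their losses. AdaBoost obeys a similar inequality in Hellinger distance.

The answer to (ii) involves the size of the *main* sample. Let $R$ be the Rademacher complexity of the base class, so that $R^2\le CV/n$ for classifiers of VC dimension $V$. Suppose that the test-bed uses a bounded Lipschitz score and that $k\ge\log^2n$. Then the expected regret for $L_2$ boosting is at most

$$C\sqrt{\frac{\log(2+MR^2)}{k}}.$$

Thus the first $n/V$ links cost no more than a fixed number of candidates would. For AdaBoost we obtain $C/\sqrt k$ when $MR^2\le(\log n)^{-4}$. With a fixed VC class, this covers the stopping times $n^{1-a}$ of Bartlett and Traskin (2007). If the test-bed counts errors instead, our $L_2$ bound needs a condition at the decision threshold.

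The new logarithm is the right one. Consider $L_2$ boosting without shrinkage, the ramp score, and real valued base classes with $R^2\le3\log n/n$. For $M\ge n\log^5n$ and $\log^2n\le k\le n$, the worst case regret of the test-bed has exact order

$$\min\Bigl\{1,\sqrt{\frac{\log(M/n)}{k}}\Bigr\}.$$

When $k$ is proportional to $n$, no stopping rule improves this order. This answers (iii) in that setting.

The closest earlier results concern ordered linear smoothers with a fixed design. Kneip (1994) and Bellec and Yang (2020) show that these can be tuned at a cost free of $M$. The latter chain along an inequality like ours, which they derive from a common eigenbasis. Greedy chains have no such structure, and we have not found a bound of this kind in their theory (Zhang and Yu, 2005; Bickel, Ritov and Zakai, 2006). Inequalities of the form in (i) were proved by Bruck (1975) for gradient flows of even convex functions, and by Sakai (1995) for quasi-periodic products of projections, with a constant depending on the period. Our proof takes from Jones (1987) the idea of comparing with a link at which the gradient is small.

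## 1 Similar losses, similar links

The observations are i.i.d. copies of $(X,Y)\sim P$ with $Y=\pm1$, and $P_n$ is the empirical distribution of the main sample, $n\ge3$. The letters $c,C$ denote positive absolute constants. We assume throughout:

**A1:** The base class $\mathcal H=-\mathcal H$ consists of functions $h:\mathcal X\to[-1,1]$. The maxima below are attained, and the suprema are measurable. Ties are broken by any rule that uses at most the main sample.

Given a distribution $Q$, a chain is a sequence $F_{m+1}=F_m+\lambda_mh_m$ of one of two kinds. We write $K_m=K(F_m)$.

(i) *$L_2$ boosting with shrinkage $\nu\in(0,1]$.* Here $K(F)=Q(Y-F)^2$ and $|F_0|\le1$. The function $h_m$ attains $a_m=\max_hQ[(Y-F_m)h]$, and $\lambda_m=\nu a_m$.

(ii) *AdaBoost.* Here $K(F)=Qe^{-YF}$ and $F_0=0$. The function $h_m$ attains $\gamma_m=\max_hQ[e^{-YF_m}Yh]/K_m$, and $\tanh\lambda_m=\gamma_m$, as in Schapire and Singer (1999). If $\gamma_m=1$, the chain ends at $F_m$.

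For $\pm1$ valued $h$ and $\nu=1$, both are the Gauss–Southwell algorithm of Bickel and Ritov. Taking $Q=P$ gives the golden chain, and $Q=P_n$ gives the sample chain $\hat F_m$.

**Theorem 1.1** *Under A1, for every $Q$ and all $i<j$, $L_2$ boosting satisfies*

$$Q(F_i-F_j)^2\le\frac4{2-\nu}\,(K_i-K_j),$$

*and AdaBoost satisfies*

$$Q\bigl(e^{-YF_i/2}-e^{-YF_j/2}\bigr)^2\le5\,(K_i-K_j).$$

**Proof.** Write $d^2(F_i,F_j)$ for the left side. In both cases $d$ is a pseudometric, and

$$d^2(F,G)\le K(F)-K(G)-K'(G)(F-G).\tag{1}$$

For squared loss this is an identity. For exponential loss it follows from $(e^{-u/2}-1)^2\le e^{-u}-1+u$.

Let $\alpha_m=\max_h|K'(F_m)h|$, and suppose that for some $b\ge1$

$$\alpha_m\lambda_m\le b\,(K_m-K_{m+1}),\qquad i\le m<j.\tag{2}$$

Choose $p$ to minimize $\alpha_m$ over $i\le m<j$. For $l=i$ and for $l=j$, summing over the steps between $l$ and $p$ gives

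$$|K'(F_p)(F_l-F_p)|\le\alpha_p\sum\lambda_m\le\sum\alpha_m\lambda_m\le b\,|K_l-K_p|.$$

By (1),

$$d^2(F_i,F_p)\le(b+1)(K_i-K_p),\qquad d^2(F_j,F_p)\le(b-1)(K_p-K_j).$$

The triangle and Cauchy–Schwarz inequalities give $d^2(F_i,F_j)\le2b(K_i-K_j)$.

It remains to check (2). In $L_2$ boosting, $\alpha_m=2a_m$ and

$$K_m-K_{m+1}\ge\nu(2-\nu)a_m^2,\tag{3}$$

so we may take $b=2/(2-\nu)$.

In AdaBoost, convexity gives $K_{m+1}\le K_m(\cosh\lambda_m-\gamma_m\sinh\lambda_m)=K_m/\cosh\lambda_m$. If $K_j\le K_i/2$, then directly $d^2(F_i,F_j)\le K_i+K_j\le3(K_i-K_j)$. Otherwise $\cosh\lambda_m\le2$ for $i\le m<j$. Since $\alpha_m=K_m\tanh\lambda_m$, and

$$\frac{\lambda\tanh\lambda}{1-1/\cosh\lambda}=\lambda\coth(\lambda/2)\le\frac52$$

in that range, (2) holds with $b=5/2$. □

So an entire $L_2$ chain is covered by $1+4K_0/\epsilon^2$ balls of radius $\epsilon$ in $L_2(Q)$, whatever the base class. This is a quantitative form of Jones's convergence theorem.

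The test-bed, however, sees the sample chain in $L_2(P)$, and the chain may move where there are no observations. Put $\psi(u)=\min(1,u^2)$ and

$$R=\max\Bigl\{n^{-1/2},\ \mathrm E\sup_{h\in\mathcal H}\frac1n\sum_{l=1}^n\varepsilon_lh(X_l)\Bigr\},$$

where the $\varepsilon_l$ are independent random signs.

**Theorem 1.2** *Under A1 there is a function $\Xi$ of the main sample, with $\mathrm E\,\Xi\le26$, such that the sample $L_2$ chain satisfies, for all $i<j$,*

$$P\psi(\hat F_i-\hat F_j)\le\Xi\,\bigl\{K_i-K_j+\nu(j-i)R^2\bigr\}.$$

**Proof.** For $q\in\mathbb Z$, let $Z_q$ be the supremum of $|(P-P_n)\psi(G)|$ over $G\in2^q\operatorname{conv}\mathcal H$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathrm EZ_q\le8\cdot2^qR$.

One observation changes $Z_q$ by at most $\min(1,4^q)/n$. By the Efron–Stein inequality, its standard deviation is at most $\min(1,4^q)R$. Hence $\Xi_0=2\sup_qZ_q/(2^qR)$ satisfies

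$$\mathrm E\,\Xi_0\le2\Bigl(8+\sum_q2^{-|q|}\Bigr)=22.$$

Moreover, $|(P-P_n)\psi(G)|\le\Xi_0rR$ for all $r>0$ and $G\in r\operatorname{conv}\mathcal H$.

Apply this to $G=\hat F_j-\hat F_i$ with $r=\sum_{m=i}^{j-1}\lambda_m$. By (3), $r^2\le\nu(j-i)(K_i-K_j)$, and so $rR\le K_i-K_j+\nu(j-i)R^2$. Theorem 1.1 bounds $P_n\psi(G)$ by $4(K_i-K_j)$. Take $\Xi=4+\Xi_0$. □

## 2 What the test-bed pays

Let $P^T$ be the empirical distribution of an independent test-bed of size $k$. Links are scored by a function $\phi$ of the margin.

**A2:** $\phi:\mathbb R\to[0,1]$ is 1-Lipschitz. For AdaBoost, it is also constant on $[1,\infty)$.

Suitably scaled truncated squared error is one example. Another is the *ramp* $\phi(u)=\frac12-[u]$, where $[u]$ is $u$ truncated to the interval from $-\frac12$ to $\frac12$.

Put $\eta_m=P\phi(Y\hat F_m)$ and $\eta_m^T=P^T\phi(Y\hat F_m)$. The test-bed stops at a minimizer $\tau$ of $\eta_m^T$ over $0\le m\le M$. Its regret satisfies

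$$\eta_\tau-\min_{m\le M}\eta_m\le2\Delta,\qquad\Delta=\max_{m\le M}|\eta^T_m-\eta_m|.$$

We bound $\Delta$, and so control the whole validation curve. Write $\ell=\log(2M+2)$. The following is a standard chaining argument, in the form we need.

**Lemma 2.1** *Let $f_0,\dots,f_M$ be fixed functions with values in $[0,1]$. Suppose that $P(f_i-f_j)^2\le|t_i-t_j|^{1/3}+z$ for some $t_0,\dots,t_M\in[0,\Lambda]$ and $z\ge0$. Then*

$$\mathrm E\max_m|(P^T-P)f_m|\le C\Bigl(\sqrt{\frac{\log(2+\Lambda)}k}+\sqrt{\frac{z\ell}k}+\frac\ell k\Bigr).$$

*The same holds if the exponent $1/3$ is replaced by 1.*

**Proof.** The last assertion follows from the first, since $P(f_i-f_j)^2\le1$.

For $q\ge0$, cut the line into nested intervals of length $64^{-q}$. Let $\pi_q(m)$ be the first index $i$ for which $t_i$ lies in the same interval as $t_m$. The map $\pi_q$ takes $N_q\le\min\{M+1,(1+\Lambda)64^q\}$ values, and it determines $\pi_{q-1}$. Let $q^*$ be the least $q\ge0$ with $4^{-q}\le z+\ell/k$.

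By Bernstein's inequality, $N$ functions bounded by 1 with second moments at most $v$ have expected maximal deviation at most

$$C\bigl(\sqrt{v\log(2N)/k}+\log(2N)/k\bigr).$$

For $1\le q\le q^*$, the increments $f_{\pi_q(m)}-f_{\pi_{q-1}(m)}$ have $v\le2\cdot4^{1-q}$, and $\log(2N_q)/k\le4^{1-q}$. They therefore contribute at most $C2^{-q}\sqrt{\log(2N_q)/k}$. Hoeffding's inequality gives the same bound, with $q=0$, for the functions $f_{\pi_0(m)}$. Summing over $q$ yields the first term. The remainders $f_m-f_{\pi_{q^*}(m)}$ have $v\le2z+\ell/k$, and yield the other two. □

**Theorem 2.2** *Under A1 and A2, $L_2$ boosting satisfies*

$$\mathrm E\Delta\le C\Bigl(\sqrt{\frac{\log(2+\nu MR^2)}k}+\frac\ell k\Bigr).\tag{4}$$

*In particular, $\mathrm E\Delta\le C\sqrt{\log(2+MR^2)/k}$ if $k\ge\log^2n$.*

**Proof.** Condition on the main sample and take $f_m=\phi(Y\hat F_m)$. Then $(f_i-f_j)^2\le\psi(\hat F_i-\hat F_j)$. By Theorem 1.2, the lemma applies with

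$$t_m=\Xi\,(K_0-K_m+\nu mR^2),\qquad\Lambda=\Xi\,(4+\nu MR^2),\qquad z=0.$$

Jensen's inequality gives (4). For the last claim, use $\Delta\le1$ and $\ell\le\log(2+MR^2)+\log(2n)$. □

The argument extends to error counts, $\phi(u)=\mathbf 1(u\le0)$, when the links do not pile up at zero. For $B\ge1$, let $\Omega_B$ be the event that $P(|\hat F_m|\le u)\le Bu+1/k$ for all $u>0$ and $m\le M$. On this event, with $v=P\psi(\hat F_i-\hat F_j)$,

$$P(f_i\ne f_j)\le\inf_{0<u\le1}\{Bu+v/u^2\}+1/k\le(8B^2v)^{1/3}+1/k.$$

So (4) holds for $\mathrm E[\Delta\mathbf 1_{\Omega_B}]$, with an extra factor $B$ inside the logarithm under the root.

**Theorem 2.3** *Under A1 and A2, if $MR^2\le(\log n)^{-4}$ and $k\ge\log^2n$, then AdaBoost satisfies $\mathrm E\Delta\le C/\sqrt k$.*

**Proof.** Let $L_m=\log(1/K_m)$. Since $\sum_{l<m}\log\cosh\lambda_l\le L_m$ and $\log\cosh\lambda\ge c\min(\lambda,\lambda^2)$, we have

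$$\sum_{l<m}\lambda_l\le C\bigl(\sqrt{mL_m}+L_m\bigr).$$

Call $m\le M$ early if $L_m\le4\log n$, and late otherwise. With $r=C\sqrt M\log n$, the set $r\operatorname{conv}\mathcal H$ contains $\hat F_m$ for early $m$, and $4\hat F_m/L_m$ for late $m$.

Put $\theta(u)=\min\{1,(2-u)_+\}$ and

$$Z=\sup\bigl|(P-P_n)(\phi(YF)-\phi(YG))^2\bigr|+\sup\bigl|(P-P_n)\theta(YG)\bigr|,$$

where $F$ and $G$ range over that set. Symmetrization and contraction, as in Koltchinskii and Panchenko (2002), give $\mathrm EZ\le CrR$.

Let $f_m=\phi(Y\hat F_m)$. By A2, $|\phi(u)-\phi(v)|\le2\sqrt e\,|e^{-u/2}-e^{-v/2}|$. Hence Theorem 1.1 gives, for early $i$ and $j$,

$$P(f_i-f_j)^2\le55|K_i-K_j|+Z.$$

For late $m$, every training margin is at least $L_m-\log n\ge L_m/2$. Thus $P_n\theta(4Y\hat F_m/L_m)=0$, and $P(Y\hat F_m\le1)\le Z$. It follows that $P(f_i-f_j)^2\le2Z$ for late $i$ and $j$.

Apply the lemma with $z=2Z$, taking $t_m=55(1-K_m)$ for early $m$ and $t_m=56$ for late $m$. Since $M\le n$, we have $\ell\le C\log n$ and $\mathrm E[Z\ell]\le CR\sqrt M\log^2n\le C$. □

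## 3 Where the sample cannot see

Theorem 1.2 leaves room for the chain to travel off the sample after $R^{-2}$ steps. We now show that it can do so, and that this costs what Theorem 2.2 allows.

**Theorem 3.1** *Consider $L_2$ boosting with $\nu=1$ and $F_0\equiv1$, scored by the ramp. Let $n$ exceed an absolute constant, $\log^2n\le k\le n$, and $M\ge n\log^5n$. In each case below there are a distribution $P$ and a finite real valued class $\mathcal H$, satisfying A1 and $R^2\le3\log n/n$, for which the inequality holds with probability at least $1/2$.*

*(a) For any given stopping rule $\tilde\tau\le M$ based on the two samples,*

$$\eta_{\tilde\tau}-\min_{m\le M}\eta_m\ge c\min\bigl\{1,\sqrt{\log(M/n)/n}\bigr\}.$$

*(b) For the test-bed rule,*

$$\eta_\tau-\min_{m\le M}\eta_m\ge c\min\bigl\{1,\sqrt{\log(M/n)/k}\bigr\}.$$

The construction uses two kinds of base functions. *Clock* functions are selected in a prescribed order, and they draw and erase $J$ patterns on a set $\mathcal Z$ of mostly unobserved points. *Repair* functions cancel these patterns at the observed points. A further region $\mathcal V$ acts as a ridge penalty on the repairs, which keeps them from disturbing the unobserved points.

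Let $\rho$ be a small absolute constant, fixed in the proof below. Let $N$ be a power of two with $\rho n/2<N\le\rho n$, and let $J$ be an integer with $(\log n)^{1/8}\le J\le e^{N/400}$. Put

$$\sigma=J^{-4},\qquad\kappa=J^{-9},\qquad\delta=\kappa^2/\sqrt n.$$

The space $\mathcal X$ consists of the following parts.

- A point $A_0$ of mass $2/3$, with any law for its label.
- Two points $A_1,A_2$ of mass $1/12$ each, labelled by fair coins.
- A set $\mathcal Z$ of $N$ points of mass $1/(100n)$ each, with any laws for their labels.
- A cube $\mathcal V=\{-1,1\}^N$, which carries the remaining mass $p$ uniformly, and on which $Y=1$.

For functions on $\mathcal Z$, write $\langle f,g\rangle=N^{-1}\sum_zf(z)g(z)$, with norm $\|\cdot\|$. Let $\chi_1,\dots,\chi_N$ be the Walsh basis. Choose patterns $s_1,\dots,s_J:\mathcal Z\to\{-1,1\}$, any two of which differ at $0.45N$ points or more. A random choice succeeds with positive probability, by Hoeffding's inequality.

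For $1\le l\le N$, the repair function $u_l$ equals $\chi_l$ on $\mathcal Z$, equals $\sqrt\kappa\,\xi_l$ at $\xi\in\mathcal V$, and vanishes elsewhere. The clock functions are

$$v_j=-\delta(1-\sigma j)\mathbf 1_{A_1}-\delta\sigma(x_0+\dots+x_{j-1})\mathbf 1_{A_2}+8J\delta g_j,\qquad0\le j\le2J+1.$$

Here $x_j=\frac34-\frac j{8J}$. The $g_j$ are supported on $\mathcal Z$, with $g_0=g_{2J+1}=0$ and $g_{2i-1}=-g_{2i}=s_i-1$.

Let $\mathcal H=\{\pm\mathbf 1_{A_0},\pm u_l,\pm v_j\}$. Since $|v_j|\le16J\delta\le n^{-1/2}$, we have $R\le\sqrt{2\log(2N+2)/n}+n^{-1/2}$. Hence $R^2\le3\log n/n$ for large $n$. All limits below are as $n\to\infty$, uniformly in the other parameters.

**Lemma 3.2** *With probability tending to 1, there are times $m_1,\dots,m_J\le2500\,nJ^{36}$ such that, for each $i$:*

1. *$[\hat F_{m_i}]=s_i/2$ at all but at most $N/25$ points of $\mathcal Z$;*
2. *$P(X\in\mathcal V,\ \hat F_{m_i}(X)<1/2)\le1/(Jn^2)$.*

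**Proof.** Let $\Sigma=P_n[\mathbf 1_{\mathcal V}XX^\top]$. The vectors $\mathbf 1_{\mathcal V}X/\sqrt p$ are isotropic, with sub-Gaussian norm at most $C$. The empirical second moment matrix of $n\ge N$ such vectors is within $C\sqrt{N/n}$ of the identity in operator norm, with probability at least $1-2e^{-cN}$ (Vershynin, 2012, Theorem 5.39). We may therefore assume that:

- $\|\Sigma-pI\|\le C\sqrt\rho$, so that $I/10\le\Sigma\le I$ for small $\rho$;
- at most $N/50$ observations fall in $\mathcal Z$;
- the frequencies and mean labels at $A_0,A_1,A_2$ are within $o(1)$ of their population values.

The rest of the argument is deterministic. Call a step a clock step if it selects some $\pm v_j$. Quantities attached to a step are evaluated just before it.

*The repairs.* On $\mathcal Z$ the current link is $F=1+G+f$, where $G$ comes from the clock functions and $f=\sum b_l\chi_l$ from the repairs. On $\mathcal V$ it is $1+\sqrt\kappa\,b\cdot\xi$. We identify $f$ with $b$, which preserves norms.

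Let $n_z$ and $\bar Y_z$ be the count and mean label at $z$. Put $\omega(z)=(N/n)\,n_z(\bar Y_z-F(z))$, which is zero at unobserved points. The numbers $P_n[(Y-F)u_l]$ are the Walsh coefficients of

$$e=\omega-\kappa\Sigma f.\tag{5}$$

At a clock step, $a_m\le32J\delta$, because $K_m\le4$. No repair function was preferred, so $\|e\|\le32J\delta\sqrt N\le\kappa^{3/2}$.

Let $y=\bar Y-1-G$ at observed points and $y=0$ elsewhere. Then $\|y\|\le\Gamma:=2+\|G\|_\infty$. Also $\langle\omega,y-f\rangle\ge0$, since it is a sum of squares. By (5),

$$\langle\kappa\Sigma f+e,f\rangle\le\langle\omega,y\rangle\le(\kappa\|f\|+\|e\|)\,\Gamma.$$

This gives the first two of the bounds

$$\|f\|\le C\Gamma,\qquad\|\omega\|\le C\kappa\Gamma,\qquad\|f\mathbf 1_{\{n_z=0\}}\|\le C(\sqrt\kappa+\sqrt\rho\,\Gamma).\tag{6}$$

The third follows because $\kappa pf=-e-\kappa(\Sigma-pI)f$ at unobserved points. The bounds (6) hold at every clock step, with constants that do not depend on $\rho$.

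*The clock.* Let $U_r=P_n[(F-Y)\mathbf 1_{A_r}]$ for $r=1,2$. The initial values are $U_r^0=1/12+o(1)$. Put

$$w=U_1/U_2^0,\qquad\mu=U_2^0/P_n(A_1)=1+o(1).$$

Then $w$ starts at $1+o(1)$ and changes only at clock steps. Adding $\lambda v_j$ lowers it by $\lambda\delta(1-\sigma j)/\mu$.

Let $m^*$ be the first time at which $w<1/2$. Before then, $a_m\ge P_n[(Y-F)v_0]=\delta U_1\ge\delta/25$. So (3) gives

$$m^*\le2500/\delta^2=2500\,nJ^{36}.$$

We claim that every clock step before $m^*$ selects a $v_j$ with the plus sign. Consider such a step, and suppose that the earlier ones did so. Their coefficients sum to at most $1/\delta$, since $w\ge1/2$. Thus $\|G\|_\infty\le16J$ and $U_2=U_2^0(1+O(J^{-3}))$. By (6), $8J\delta\langle\omega,g_j\rangle=O(\delta J^{-7})$. Therefore $S_j=P_n[(Y-F)v_j]$ satisfies

$$S_j=\delta(1-\sigma j)U_1+\delta\sigma(x_0+\dots+x_{j-1})U_2+O(\delta J^{-7}).$$

All the $S_j$ lie in $(0,\delta)$, which proves the claim. It also shows that one step lowers $w$ by at most $2\delta^2\le J^{-3}$.

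At these steps,

$$S_{j+1}-S_j=\delta\sigma U_2^0\bigl(x_j-w+O(J^{-3})\bigr).$$

So $v_j$ can be selected only when

$$x_j-CJ^{-3}\le w\le x_{j-1}+CJ^{-3},\tag{7}$$

with the upper bound absent for $j=0$ and the lower bound absent for $j=2J+1$.

*The patterns.* Let $m_i$ be the first clock step with $w\le x_{2i-1}$. Then $m_i<m^*$. By (7) and the monotonicity of $w$, each of $v_1,\dots,v_{2i-1}$ has by that time lowered $w$ by $1/(8J)+O(J^{-3})$. The function $v_{2i}$ has lowered it by $O(J^{-3})$, and the later ones have not been used.

Hence the total coefficient $\beta_j$ of $v_j$ satisfies $8J\delta\beta_j=\mu+O(J^{-2})$ for $1\le j<2i$, and $8J\delta\beta_{2i}=O(J^{-2})$. The first $i-1$ patterns cancel in pairs, leaving

$$G=\mu(s_i-1)+O(1/J)$$

uniformly on $\mathcal Z$. In particular $\Gamma\le5$, and $\hat F_{m_i}=s_i+f+o(1)$ there.

Fix $\rho$ so small that, by (6), $|f|>1/4$ at no more than $N/50$ unobserved points. This proves the first assertion. Also $|b|\le C$, so Hoeffding's inequality bounds the probability in the second assertion by $e^{-c/\kappa}=e^{-cJ^9}$. This is at most $1/(Jn^2)$ for large $n$. □

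**Proof of Theorem 3.1.** Take $J=\lfloor\min\{c_1(M/n)^{1/36},e^{c_1k'}\}\rfloor$, where $k'=n$ in (a) and $k'=k$ in (b). For small $c_1$ and large $n$, Lemma 3.2 applies and gives $m_i\le M$. Moreover,

$$c\min\{\log(M/n),k'\}\le\log J\le k'.$$

(a) Under $P^{(i)}$, let $\mathrm E(Y\mid X=z)=\epsilon s_i(z)$ on $\mathcal Z$, where $\epsilon=c_2\sqrt{\log J/n}$. Let the label at $A_0$ be fair. Up to a constant that does not depend on $F$, the risk of any $F$ is

$$-\epsilon P(\mathcal Z)\langle[F],s_i\rangle+P[\phi(F)\mathbf 1_{\mathcal V}].$$

The last term is nonnegative. For $F=\hat F_{m_i}$ it is at most $n^{-2}$, and $\langle[F],s_i\rangle\ge0.46$.

For any $F$ and $i\ne i'$, we have $\langle[F],s_i+s_{i'}\rangle\le0.55$. Thus $\langle[\hat F_{\tilde\tau}],s_i\rangle>0.3$ for at most one $i$, which we may regard as an estimate of the true index.

The Kullback–Leibler divergences between the laws of all $n+k$ observations are at most $Cn\epsilon^2$. This is at most $\frac18\log J$ for small $c_2$. By Fano's inequality, there is an $i$ for which $\langle[\hat F_{\tilde\tau}],s_i\rangle\le0.3$ with $P^{(i)}$-probability at least $3/4$. With probability at least $3/4-o(1)$, the regret is then at least $0.16\,\epsilon P(\mathcal Z)-n^{-2}\ge c\epsilon$.

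(b) Let the labels on $\mathcal Z$ be fair, and let $\mathrm E(Y\mid A_0)=\epsilon=c_3\sqrt{\log J/k}$, with $c_3\le1/20$. Condition on a main sample with the properties listed in the proof of the lemma.

The first step selects $-\mathbf 1_{A_0}$ and brings $F(A_0)$ below $0.4$. Later steps can only move it further down towards the mean label at $A_0$. The risk on $A_1$, $A_2$ and $\mathcal Z$ is the same for every $F$, and on $\mathcal V$ it is smallest at $F_0$. Hence

$$\eta_m\ge\eta_0+\epsilon/15\qquad\text{for all }m\ge1.$$

It suffices to show that $\tau\ne0$.

Any two of the functions $[\hat F_{m_i}]$ differ by 1 on at least $N/3$ points of $\mathcal Z$. For small $c_1$, with probability tending to 1, each of these sets receives at least $ck$ test observations.

We now use Sudakov's minoration for random signs (Talagrand, 2021, Chapter 6). It states that if $J$ vectors have entries bounded by 1 and mutual Euclidean distances at least $a$, then their largest inner product with a vector of independent signs has mean at least $c\min\{a\sqrt{\log J},a^2\}$.

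Apply this, given the test covariates, to

$$T=\max_iP^T\bigl(Y[\hat F_{m_i}]\mathbf 1_{\mathcal Z}\bigr).$$

The conditional variance of $T$ is at most $C/k$, by the Efron–Stein inequality. Hence $T\ge c_4\sqrt{\log J/k}$ with probability tending to 1, where $c_4$ does not depend on $c_3$.

Finally, $\eta^T_{m_i}-\eta^T_0=P^T\bigl(Y(\frac12-[\hat F_{m_i}])\bigr)$. By the second assertion of the lemma, with probability tending to 1, $\mathcal V$ contributes nothing for any $i$. The three points $A_r$ contribute at most $\epsilon+O_p(k^{-1/2})$, uniformly in $i$. Therefore

$$\min_i\eta^T_{m_i}-\eta_0^T\le-T+\epsilon+O_p(k^{-1/2}).$$

For $c_3\le c_4/2$, the right side is negative with probability tending to 1. □

For $L_2$ boosting with $R^2\le3\log n/n$ and $k\ge\log^2n$, the regret is thus $O(k^{-1/2})$ up to $M=n/\log n$. In the setting of Theorem 3.1, its worst case order is known exactly from $M=n\log^5n$ on. In between, the upper bound is at most $C\sqrt{\log\log n/k}$, and we have no matching lower bound. We also leave open whether Theorem 3.1 holds for $\pm1$ valued base functions or for AdaBoost.
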